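\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\Per}{\mathrm{Per}}
\newcommand{\Co}{\mathrm{Co}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Persuasion under Tight Calibration Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

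\begin{abstract}
Jain and Perchet show that an informed expert who faces a lenient calibration test earns the value of a static persuasion problem. Can the decision-maker protect himself by tightening the test? For a stationary ergodic process whose conditional probabilities span the simplex, we show that he cannot, provided that the cumulative error he tolerates grows to infinity, however slowly. A single strategy, which knows neither the process nor the margins, comes arbitrarily close to the persuasion value, even under tests that the truthful expert fails. Without spanning, tests that tight reject everyone. Finally, we cap the cumulative error at a constant $B$. For a spanning Markov chain, the expert loses $O(\log B/B)$. For two states we find the exact constant, which she attains by keeping a standing record of underconfidence.
\end{abstract}

\maketitle

\section{Introduction}

A decision-maker who suspects that his expert is biased has an obvious remedy: he can check her record more strictly. Suppose that an investor follows an analyst as long as her announced probabilities match the observed frequencies up to some margin. Sampling noise forces him to allow a margin, and the analyst may use it to push the assets on which she earns a commission. One would expect a smaller margin to leave her less room.

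\citet{JP} model this situation as a dynamic sender-receiver game. They prove that a sender who knows the stationary ergodic process of states earns the value of a static persuasion problem, whose prior is the distribution of truthful forecasts. Their optimal strategy garbles the truth by a fixed rule. It therefore accumulates sampling error, and they assume that the margins $\epsilon_t$ shrink slowly enough to accommodate it. The required pace depends on the process, which the receiver does not know. We ask what happens when the margins shrink faster. How does the sender's value depend on the strictness of the test?

The relevant quantity is the \emph{tolerance} $t\epsilon_t$, the cumulative error allowed after $t$ periods. A truthful sender needs a tolerance of order at least $\sqrt t$. A strategic sender can do something that the truthful one cannot. If her forecast of $60\%$ has been followed by too few successes, she can reserve it for a while for periods in which the true probability is $80\%$. We call a process \emph{spanning} if its conditional probabilities vary in every direction. With two states, this only excludes i.i.d.\ processes.

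Our first result (Theorem~\ref{thm:span}) shows that, for a spanning process, the sender's value is the persuasion value whenever the tolerance tends to infinity. The strategy that approaches this value is built from the payoffs alone. It needs no knowledge of the process or of the margins, and no mixing condition. This has two consequences. First, for every tolerance between a constant and $\sqrt t$, the test rejects the honest informed expert and accepts a biased uninformed one. Second, the gap between the informed value and the uninformed guarantee, which \citet{JP} propose as a benchmark for the value of information, closes completely.

Spanning is exactly the condition needed. If it fails and the tolerance is $o(\sqrt t)$, every strategy is rejected in almost all periods. The persuasion value returns once the tolerance grows faster than $\sqrt t$ (Theorem~\ref{thm:nonspan}).

We then turn to a constant tolerance $B$. For a spanning Markov chain of any finite order, the sender loses $O(\log B/B)$ relative to the persuasion value (Proposition~\ref{prop:markov}). For two-state chains, we compute the exact constant (Theorem~\ref{thm:constant}). The leading term is due entirely to the extreme forecasts, whose errors can be repaired in only one direction. The sender shades these forecasts toward the mean. She also spends nearly the whole tolerance on a permanent error of the opposite sign, which insures her against the errors that she cannot repair.

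Section~\ref{sec:model} describes the game. Section~\ref{sec:main} treats growing tolerances, and Section~\ref{sec:fixed} treats constant ones. Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:conc} concludes. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Dynamic forecasting game}\label{sec:model}

We use the model of \citet{JP}. The set of states $\Omega$ and the set of actions $A$ are finite, with $|\Omega|\ge2$. The states $(\omega_t)_{t\ge1}$ follow a stationary ergodic process $\mu$ under which every state has positive probability. The \emph{conditional} in period $t$ is $p_t=\mu(\omega_t=\cdot\mid\omega_1,\dots,\omega_{t-1})$. We do not need their assumption that the conditionals take finitely many values.

In period $t$, the sender (she) announces a forecast $f_t\in\Delta(\Omega)$. It may be random and may depend on the whole past. The receiver (he) then acts, and $\omega_t$ is revealed. The payoffs $u_S(\omega,a)$ and $u_R(\omega,a)$ are extended linearly to beliefs. Let $\hat a(f)$ be the receiver's best response to $f$, with ties resolved in the sender's favor, and let $\hat u_S(f)=u_S(f,\hat a(f))$.

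\medskip
\textbf{Calibration Test:} Define the \emph{account} of forecast $f$ and the \emph{cumulative error} by
\[
x_t[f]:=\sum_{i=1}^t\ind{f_i=f}(\delta_{\omega_i}-f),\qquad S_t:=\sum_f\|x_t[f]\|,
\]
where $\delta_\omega$ is the point mass at $\omega$ and $\|\cdot\|$ is the Euclidean norm. Given margins $(\epsilon_t)$, the sender \emph{passes} in period $t+1$ if $S_t\le t\epsilon_t$. In a period in which she passes, she gets $u_S(\omega_t,\hat a(f_t))$. In a period in which she \emph{fails}, she gets $-c$. Her \emph{value} $V$ is the supremum, over all strategies, of the limit inferior of her expected average payoff.

We maintain the following assumption throughout.

\begin{assumption}\label{as:basic}
The margins satisfy $\epsilon_t\to0$, and $c_0:=c+\min_{\omega,a}u_S(\omega,a)>0$.
\end{assumption}

The second part says that failing is worse than any outcome of passing. It is weaker than the bound on $c$ in \citet{JP}. The main difference from their setting is that we place no lower bound on the margins. In particular, honesty need not be safe.

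\begin{proposition}\label{prop:truth}
Suppose that the state is not almost surely determined by the infinite past. If $\sqrt t\,\epsilon_t\to0$, then the probability that the truthful strategy $f_t=p_t$ passes in period $t$ tends to zero.
\end{proposition}

\begin{example}\label{ex:analyst}
The market is good $(\omega=1)$ or bad $(\omega=0)$, and it keeps its state with probability $0.8$. An investor buys if the forecast of a good market is at least $0.6$. The analyst earns $1$ if he buys and $0$ otherwise. Under a lenient test, truth-telling earns $1/2$. Garbling the conditionals $0.2$ and $0.8$ into the forecasts $0.2$ and $0.6$ earns $3/4$, which is optimal. The guarantee of \citet{JP} for an uninformed analyst is, on a fine grid, $\hat u_S(1/2)=0$.

Now let $\epsilon_t=t^{-2/3}$, or even $\epsilon_t=(\log t)/t$. The truthful analyst earns $-c$. Theorem~\ref{thm:span} will show that the uninformed analyst can earn arbitrarily close to $3/4$.
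\end{example}

\section{Main results}\label{sec:main}

\subsection{Persuasion problem}

Extend the process to negative times, and let $\tilde p_t$ be the law of $\omega_t$ given all earlier states. The \emph{distribution of conditionals} $C_\mu$ is the law of $\tilde p_t$. It is also the almost sure limit of the empirical distribution of the $p_t$. Write $m$ for its mean and $C=\Co(\Supp(C_\mu))$.

A joint law of $(p,a)\in\Delta(\Omega)\times A$ is \emph{obedient} if every action of positive probability is a best response to the mean of $p$ given that action. The \emph{persuasion value} $\Per(P)$ is the maximum of $\EE[u_S(p,a)]$ over obedient laws in which $p$ has law $P$. By the revelation principle, it equals the maximum of the expectation of $\hat u_S$ over mean-preserving contractions of $P$. The upper bound of \citet{JP} continues to hold under our assumptions.

\begin{lemma}\label{lem:upper}
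For all margins, $V\le\Per(C_\mu)$.
\end{lemma}

For the lower bounds we exclude degenerate ties, by the condition that \citet{JP} use against mean-based receivers.

\begin{assumption}\label{as:ties}
Every action that is a best response at some point of $C$ is the unique best response at some point of $C$.
\end{assumption}

Let $E=\mathrm{span}\{p-p':p,p'\in C\}$. It is a subspace of $E_\Omega=\{v\in\mathbb R^\Omega:\sum_\omega v(\omega)=0\}$.

\begin{definition}
The process $\mu$ is \emph{spanning} if $E=E_\Omega$.
\end{definition}

A Markov chain is spanning if and only if its transition matrix is invertible. A process with two states is spanning if and only if it is not i.i.d.

\subsection{Spanning processes}

\begin{theorem}\label{thm:span}
For every $\eta>0$ there is a strategy, depending only on $u_S$, $u_R$ and $\eta$, with the following properties.
\begin{enumerate}
\item For every spanning process $\mu$ that satisfies Assumption~\ref{as:ties}, almost surely,
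\[
\lim_{R\to\infty}\limsup_{T\to\infty}\frac1T\,\#\{t\le T:S_t>R\}=0 .
\]
\item For every such $\mu$ and all margins with $t\epsilon_t\to\infty$, almost surely, the sender fails in a vanishing fraction of periods and the limit inferior of her average payoff is at least $\Per(C_\mu)-\eta$.
\item Even if the states are chosen by an adversary who observes the past, $\limsup_tS_t/t\le\eta$ almost surely.
\end{enumerate}
In particular, $V=\Per(C_\mu)$ for every such $\mu$ whenever $t\epsilon_t\to\infty$.
\end{theorem}

Part (3) is the credibility requirement that \citet{JP} impose on an uninformed sender. Under that requirement they guarantee her the no-disclosure payoff, up to a grid error, for Markov chains. For spanning processes, part (2) raises this guarantee to within $\eta$ of the informed value, with the test applied in every period.

The strategy is assembled from feedback rules, which we call plans.

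\begin{definition}
A \emph{plan} on $E$ consists of a finite family of forecasts $(f_j)_{j\in J}$, a number $\alpha>0$, and a continuous map $(z,p)\mapsto\pi_z(\cdot\mid p)\in\Delta(J)$. Here $p\in\Delta(\Omega)$, and $z$ ranges over the closed unit ball of $E^J$. Let $\Proj$ be the orthogonal projection on $E$, and put
\[
d(z,p)=\bigl(\pi_z(j\mid p)\,\Proj(p-f_j)\bigr)_{j\in J},\qquad
r(p)=\min_z\sum_j\pi_z(j\mid p)\,u_S(p,\hat a(f_j)).
\]
The plan is \emph{$\eta$-valid} at a prior $P$ if
\begin{equation}\label{eq:valid}
\max_{\|z\|=1}\int z\cdot d(z,p)\,dP(p)\le-\alpha
\qquad\text{and}\qquad
\int r\,dP\ge\Per(P)-\eta .
\end{equation}
It is \emph{strictly} $\eta$-valid if both inequalities are strict.
\end{definition}

The first inequality says that the plan can push the accounts back from any direction $z$. The second says that it nearly attains the persuasion value while doing so.

\begin{lemma}\label{lem:plan}
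Let $\eta>0$, and suppose that Assumption~\ref{as:ties} holds and $E\ne\{0\}$. Then $\Per$ is weakly continuous at $C_\mu$, and some plan on $E$ with forecasts in $C$ is strictly $\eta$-valid at $C_\mu$. Moreover, one countable family of plans on $E_\Omega$ contains a strictly $\eta$-valid plan for every such $\mu$ that is spanning.
\end{lemma}

To \emph{run} a plan, the sender keeps a \emph{ledger} $y_t\in E^J$, which is zero when the run begins. In period $t$ she forms an estimate $q_t$ of $p_t$ and sets $z_t=y_{t-1}/\max\{1,\|y_{t-1}\|\}$. She draws $j$ from $\pi_{z_t}(\cdot\mid q_t)$, announces $f_j$, and adds $\Proj(\delta_{\omega_t}-f_j)$ to entry $j$ of the ledger.

\begin{lemma}\label{lem:stable}
Fix a plan that is $\eta$-valid at $C_\mu$, and estimates with $\frac1T\sum_{t\le T}\|q_t-p_t\|\to0$ almost surely. Suppose that the sender starts and stops runs of this plan at times determined by the past, and set $y_t=0$ outside these runs. Then, almost surely,
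\begin{equation}\label{eq:tight}
\lim_{R\to\infty}\limsup_{T\to\infty}\frac1T\,\#\{t\le T:\|y_t\|>R\}=0
\qquad\text{and}\qquad\|y_t\|=o(t).
\end{equation}
On the event that some run never ends, $\liminf_T\frac1T\sum_{t\le T}u_S(\omega_t,\hat a(f_t))\ge\Per(C_\mu)-\eta$ almost surely.
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:span}]
The sender obtains $q_t$ from a universal predictor. She tries the plans of the countable family in turn, and drops a plan as soon as it looks invalid or its ledger becomes of order $t$. She never knows whether her estimates have converged, but she makes only finitely many mistakes. These add a constant to her cumulative error, and a diverging tolerance absorbs that constant.
\end{proof}

\subsection{Non-spanning processes}

If $\mu$ is not spanning, there is a direction in which the state is pure noise. Errors in that direction cannot be repaired, and the critical tolerance jumps from a constant to $\sqrt t$.

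\begin{theorem}\label{thm:nonspan}
Suppose that $\mu$ is not spanning.
\begin{enumerate}
\item If $\sqrt t\,\epsilon_t\to0$, every strategy passes in a vanishing expected fraction of periods. Hence $V=-c$.
\item If $\sqrt t\,\epsilon_t\to\infty$ and Assumption~\ref{as:ties} holds, then $V=\Per(C_\mu)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:nonspan}]
Along the noisy direction, the drift of each account has a fixed sign. A suitably signed sum of the accounts is therefore a martingale plus a nondecreasing process. Such a sum cannot stay within $o(\sqrt T)$ of zero for a positive fraction of $T$ periods. For part (2), a plan controls the error in $E$, and the remaining error is a martingale.
\end{proof}

\section{Forecasting against a fixed tolerance}\label{sec:fixed}

For a spanning process, it remains to consider margins of order $1/t$. We first bound what such a test can take from an informed sender.

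\begin{proposition}\label{prop:markov}
Let $\mu$ be a spanning Markov chain of finite order that satisfies Assumption~\ref{as:ties}, and let $\epsilon_t=B/t$. Then $\Per(C_\mu)-V=O(\log B/B)$ as $B\to\infty$.
\end{proposition}

We now show that this rate is sharp and compute the constant for two-state chains. Let $\Omega=\{0,1\}$, and identify a belief with the probability of state $1$. The two transition probabilities into state $1$ are $\ell$ and $h$, in either order, with $0<\ell<h<1$. For the rest of this section, and in the proof of Theorem~\ref{thm:constant}, accounts are scalars: $x_t[f]=\sum_{i\le t}\ind{f_i=f}(\omega_i-f)$ and $S_t=\sum_f|x_t[f]|$. Let $V_B$ be the value under the test $S_t\le B$, which corresponds to $\epsilon_t=\sqrt2B/t$.

\begin{assumption}\label{as:binary}
The sender gains from persuasion, that is, $\Per(C_\mu)>\hat u_S(m)$. The receiver has a unique best response at $\ell$ and at $h$.
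\end{assumption}

The persuasion value is the concave envelope of $\hat u_S$ on $[\ell,h]$, evaluated at $m$ \citep{KG,JP}. Let $\Lambda$ be an affine function that supports this envelope at $m$. Then $\gamma(f):=\Lambda(f)-\hat u_S(f)$ is the cost of using forecast $f$. Let $f_1^\star<m<f_2^\star$ be the zeros of $\gamma$ in $[\ell,h]$ that are closest to $m$ on each side. Define weights $\nu_1+\nu_2=1$ by $\nu_1f_1^\star+\nu_2f_2^\star=m$. These forecasts and weights solve the persuasion problem.

Call $f_j^\star$ \emph{extreme} if it equals $\ell$ or $h$. In that case $\gamma$ is affine near $f_j^\star$, with slope of absolute value $s_j>0$. Put $v_j=f_j^\star(1-f_j^\star)$ and
\[
\kappa_j=\begin{cases}\nu_js_jv_j/2&\text{if $f_j^\star$ is extreme},\\0&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:constant}
Under Assumption~\ref{as:binary}, as $B\to\infty$,
\[
V_B=\Per(C_\mu)-(\kappa+o(1))\frac{\log B}{B},
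\qquad
\kappa=\min_{\substack{b_1,b_2\ge0\\ b_1+b_2\le1}}\left(\frac{\kappa_1}{1+b_1}+\frac{\kappa_2}{1+b_2}\right).
\]
If neither forecast is extreme, then $\Per(C_\mu)-V_B$ is exponentially small in $B$.
\end{theorem}

For $\kappa_1\ge\kappa_2$, the minimum equals $\kappa_1/2+\kappa_2$ if $\kappa_1\ge4\kappa_2$, and $(\sqrt{\kappa_1}+\sqrt{\kappa_2})^2/3$ otherwise. Since $V_B$ is nondecreasing in $B$, a positive $\kappa$ implies $V_B<\Per(C_\mu)$ for every $B$. Thus the condition $t\epsilon_t\to\infty$ in Theorem~\ref{thm:span} cannot be replaced by a large constant tolerance.

\begin{proof}[Proof sketch of Theorem~\ref{thm:constant}]
Suppose that $f_1^\star=\ell$. The sender can raise this account by announcing $\ell$ when $p_t=h$. She cannot push it down, because no conditional lies below $\ell$. She therefore announces $\ell+\eta_1$ instead, which costs $\nu_1s_1\eta_1$ per period and gives the account a downward drift. If the account rests at $-b_1B$, it exceeds $B$ with frequency about $\exp(-2\eta_1(1+b_1)B/v_1)$. This frequency is of order $1/B$ when
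\[
\eta_1=\frac{v_1}{2(1+b_1)}\cdot\frac{\log B}{B}.
\]
The high forecast is symmetric, and the two resting levels share the tolerance. The converse must cover strategies that use infinitely many forecasts and move the resting levels over time. It attaches a separate exponential potential to each forecast.
\end{proof}

\subsection*{Application: Financial analyst}

In Example~\ref{ex:analyst}, the optimal forecasts are $0.2$ and $0.6$, and only the first is extreme. We have $\nu_1=1/4$, $s_1=5/2$ and $v_1=4/25$, so
\[
V_B=\frac34-\Bigl(\frac1{40}+o(1)\Bigr)\frac{\log B}{B}.
\]
The analyst leaves the manipulative forecast $0.6$ unchanged. It is her one truthful forecast that she distorts, from $0.2$ to about $0.2+0.04\log B/B$.

Suppose instead that both players earn $1$ when the investor guesses the state and $0$ otherwise. Truth-telling now solves the persuasion problem, and $\kappa_1=\kappa_2=1/25$. The choice $b_1=b_2=0$, which keeps the accounts near zero, gives the constant $6/75$. The optimal choice $b_1=b_2=1/2$ gives $\kappa=4/75$. The analyst arranges for her low forecast to have been followed by about $B/2$ too few good markets, and her high forecast by about $B/2$ too many. A record of underconfidence thus cuts her loss by a third.

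\section{Related Literature}\label{sec:lit}

\textbf{Calibration and Persuasion:} The game, the persuasion benchmark and the argument for Lemma~\ref{lem:upper} are due to \citet{JP}, who build on \citet{KG}. \citet{GS} study a static sender who pays for miscalibration. \citet{FT} characterize her optimal predictor under a budget on expected calibration error. In those models there is no sampling noise, so even a zero budget can be met. \citet{TZFW} learn a persuasive decision-calibrated predictor from samples, and \citet{ZIX} learn to persuade when the prior is unknown. Our sender faces dependent states and must keep her realized error within a tolerance that may be far below the sampling noise.

\medskip
\textbf{Gaming Calibration Scores:} \citet{FV} show that calibration requires no knowledge of the process. The idea of repairing past errors with later forecasts is not ours. It is called backcasting by \citet{FH} and cover-up by \citet{QV}. The latter also record the $\sqrt T$ lower bound on the expected error for fair coins. Theorem~\ref{thm:nonspan} extends that bound to all non-spanning processes and to almost all dates. \citet{QV} and \citet{HQYZ} construct processes, containing perfectly predictable periods, on which lying achieves zero error and truth-telling does not. For independent outcomes, \citet{QZ} and \citet{HQYZ} obtain polylogarithmic error under weaker, continuous measures of calibration. \citet{GHHUW} show that no sound and complete measure is exactly truthful. In this literature the forecaster only cares about her score. For the exact error $S_t$, we identify the stationary ergodic processes on which repair is possible. We also show that repair needs no prior knowledge, and we compute its cost to a sender with other interests.

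\medskip
\textbf{Queues and Universal Prediction:} Steering a vector of errors against its current direction goes back to \citet{Bl} and is standard in the control of queues \citep{Ne}. Exponential potentials are a classical tool of drift analysis \citep{Ha}. The trade-off between a costly drift and the overflow of a finite buffer is studied by \citet{AHS}, and \citet{SK} use drifts of order $\log B/B$ for that purpose. Our problem differs in that the sender may open any number of accounts, which can take either sign and share one bound. Theorem~\ref{thm:span} also relies on universal prediction \citep{Ba,Or,Al} and on learning by enumeration \citep{Go}.

\section{Conclusion}\label{sec:conc}

The margin of a calibration test is a poor instrument against strategic forecasting. For a spanning process, tightening it rejects the truthful expert long before it lowers the value of a strategic one. Even a constant tolerance $B$ costs the sender only $O(\log B/B)$ on a Markov chain.

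Several questions remain. Theorem~\ref{thm:span} approaches the persuasion value within any $\eta$, and we have not shown that one strategy attains it exactly. We have not determined the value for non-spanning processes when the tolerance is of order exactly $\sqrt t$. Finally, we know the constant in Proposition~\ref{prop:markov} only for first-order chains with two states.

\appendix

\section{Omitted Results and Proofs}\label{sec:proofs}

By the \emph{strong law} we mean the fact that averages of bounded martingale differences tend to zero almost surely. We also use three known facts.
\begin{itemize}
\item[(F1)] Almost surely, $p_t\in C$ for all $t$, and $\frac1T\sum_{t\le T}\|p_t-\tilde p_t\|\to0$. The first claim holds because $p_t$ is a conditional expectation of $\tilde p_t$. The second follows from martingale convergence and Maker's ergodic theorem \citep{Ka}. Since $(\tilde p_t)$ is stationary and ergodic, the empirical distribution of the $p_t$ converges weakly to $C_\mu$.
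\item[(F2)] There are maps $q_t:\Omega^{t-1}\to\Delta(\Omega)$ such that $\frac1T\sum_{t\le T}\|q_t-p_t\|\to0$ almost surely for every stationary ergodic process \citep{Ba,Or,Al}.
\item[(F3)] Some randomized strategy satisfies $S_t=o(t)$ almost surely against every adversary who observes the past \citep{FV,MS}.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:truth}}

Choose $\omega$ with $\int p(\omega)(1-p(\omega))\,dC_\mu(p)>0$. Under truth-telling, the triangle inequality gives $S_t\ge|M_t|$, where $M_t=\sum_{i\le t}(\ind{\omega_i=\omega}-p_i(\omega))$. This martingale has bounded increments. By (F1), their average conditional variance converges to a positive constant. By the martingale central limit theorem, $M_t/\sqrt t$ has a nondegenerate normal limit. Hence $\PP(S_t\le t\epsilon_t)\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}

Call a horizon $T\ge0$ \emph{clean} if $S_T\le T\epsilon_T$. Along a sequence of clean horizons tending to infinity, consider any weak limit of the empirical law of $(p_t,\hat a(f_t))$. Its first marginal is $C_\mu$. For each $a$, the averages of
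\[
\ind{\hat a(f_t)=a}f_t,\qquad\ind{\hat a(f_t)=a}\delta_{\omega_t},\qquad\ind{\hat a(f_t)=a}p_t
\]
have the same limit, by $S_T=o(T)$ and the strong law. Hence the limit law is obedient, and the average of $u_S(\omega_t,\hat a(f_t))$ tends to its payoff, which is at most $\Per(C_\mu)$. Failures only lower the sender's payoff.

For an arbitrary horizon, all but one of the periods after the last clean horizon pay $-c<\Per(C_\mu)$. So the limit superior of the average payoff is almost surely at most $\Per(C_\mu)$. The reverse Fatou lemma gives the same bound in expectation. \qed

\subsection{Proof of Lemma~\ref{lem:plan}}

Write $P=C_\mu$. A \emph{rule} is a measurable map from $\Delta(\Omega)$ to distributions over a finite set of signals.

\emph{Step 1: a nearly optimal rule with full support.} Consider the means of the probability measures that have a bounded density with respect to $P$. They form a convex subset of $C$ whose closure contains $\Supp(P)$. So they include every point of the relative interior of $C$.

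Let $\pi^\star$ be the recommendation rule of an optimal obedient law, and let $A^\star$ be the set of actions that it uses with positive probability. By Assumption~\ref{as:ties}, each $a\in A^\star$ is the unique best response at some point $g_a$ of the relative interior of $C$. Choose further points $g_0,\dots,g_k$ of the relative interior that have the same affine hull as $C$. Let $J$ be the disjoint union of $A^\star$, $\{0,\dots,k\}$ and $\{*\}$. Multiplying the corresponding densities by a small constant gives a rule $\pi'$ under which each $j\ne*$ has positive probability and posterior mean $g_j$. The signal $*$ takes the remaining probability. Put
\[
\pi=(1-\beta-\beta')\pi^\star+\beta\pi'+\beta'\,\mathrm{Unif}(J),
\]
and let $f_j\in C$ be the posterior mean of $j$ under $\pi$.

Suppose that $\beta'/\beta$ is a sufficiently small positive constant. Then $f_0,\dots,f_k$ have the same affine hull as $C$. Moreover, each $a\in A^\star$ is the unique best response at $f_a$, because $f_a$ is a strict mixture of a point where $a$ is optimal and a point near $g_a$. Finally, whatever the responses to the signals outside $A^\star$, the payoff of $\pi$ is at least $\Per(P)-2(\beta+\beta')\max|u_S|$. Take $\beta$ so small that this exceeds $\Per(P)-\eta/2$.

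\emph{Step 2: every drift is available.} For bounded measurable $\xi:\Delta(\Omega)\to\mathbb R^J$ with $\sum_j\xi_j=0$, let
\[
\mathcal D\xi=\Bigl(\int\xi_j(p)(p-f_j)\,dP(p)\Bigr)_{j\in J}\in E^J .
\]
We claim that $\mathcal D$ is onto. Suppose that $w\in E^J$ is orthogonal to its range. Then $w_j\cdot(p-f_j)$ is independent of $j$ for $P$-almost every $p$, and hence for every $p\in C$. Comparing slopes shows that all $w_j$ equal a single $\bar w\in E$. Then $\bar w\cdot f_j$ is independent of $j$. The differences of the $f_j$ span $E$, so $\bar w=0$.

Let $z\mapsto\xi^z$ be a linear right inverse of $\mathcal D$, and set $\pi_z=\pi-2\alpha\xi^z$. Since $\pi(j\mid p)\ge\beta'/|J|$, this is a rule for all $\|z\|\le1$ when $\alpha$ is small. It satisfies
\begin{equation}\label{eq:drift}
\int d(z,p)\,dP(p)=-2\alpha z .
\end{equation}
It differs from $\pi$ by $O(\alpha)$, uniformly in $(z,p)$. So both inequalities in \eqref{eq:valid} are strict for small $\alpha$.

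\emph{Step 3: continuity.} The map $p\mapsto(z\mapsto\pi_z(\cdot\mid p))$ takes values in a compact convex set of finite dimension, namely the affine maps from the ball to $\Delta(J)$. Approximate it in $L^1(P)$ by a continuous map, and project the approximation on that set. A close enough approximation gives a strictly $\eta$-valid plan. It also keeps each $a\in A^\star$ the unique best response at its posterior mean under $\pi_0$.

The posterior means of the continuous rule $\pi_0$ vary continuously with the prior. Using $\pi_0$ at a prior $P'$ near $P$ therefore shows that $\Per(P')>\Per(P)-\eta$. As $\eta$ is arbitrary, $\Per$ is lower semicontinuous at $P$. It is upper semicontinuous because the set of obedient laws is weakly compact.

\emph{Step 4: countability.} Let $E=E_\Omega$. The strict inequalities survive small changes in $\alpha$ and uniformly small changes in $\pi_z$. They also survive small changes in the $f_j$. Indeed, the response to $f_a$ does not change for $a\in A^\star$, and the payoff bound did not use the other responses. It therefore suffices to take, for each size of $J$, rational $\alpha$, rational forecasts, and a countable uniformly dense set of continuous maps. \qed

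\subsection{Proof of Lemma~\ref{lem:stable}}

During a run, the increment of the ledger has conditional mean $(\pi_{z_t}(j\mid q_t)\Proj(p_t-f_j))_j$. Let $\chi_t$ be the increment minus this mean, with $\chi_t=0$ outside the runs. Put
\[
e_t=\sup_z\bigl\|\bigl(\pi_z(j\mid q_t)\Proj(p_t-f_j)\bigr)_j-d(z,\tilde p_t)\bigr\| .
\]
By (F1), the hypothesis on $q_t$ and uniform continuity, the averages of $e_t$ tend to zero almost surely.

Divide time into consecutive blocks of length $n$. Call a block \emph{good} if each of
\[
\Bigl\|\sum_t\chi_t\Bigr\|,\qquad\sum_te_t,\qquad\sup_z\Bigl\|\sum_td(z,\tilde p_t)-n\int d(z,p)\,dC_\mu(p)\Bigr\|
\]
is at most $\alpha n/8$, where the sums run over the block. Let $\beta_n$ be the upper density of bad blocks.

The first condition fails with upper density $O(1/n)$, by the conditional Chebyshev inequality and the strong law. The second fails with density zero. By the ergodic theorem for the $n$-step shift, the third fails with a density whose expectation is the probability that it fails in the first block. This probability tends to zero as $n\to\infty$, by ergodicity and the uniform continuity of $d$. Fatou's lemma now gives $\liminf_n\beta_n=0$ almost surely.

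Fix $n$ and a large $R$. Consider a good block that starts with ledger $y$, where $\|y\|\ge R$, and ends with ledger $y'$. Put $z=y/\|y\|$. If the run lasts through the block, then
\[
\|y'\|\le\|y\|+z\cdot(y'-y)+\frac{\|y'-y\|^2}{2\|y\|}\le\|y\|+z\cdot(y'-y)+\frac{n^2}{R}.
\]
Throughout the block, $\|z_t-z\|=O(n/R)$. Choose $R$ so large that $n^2/R\le\alpha n/16$ and $\sup_p\|d(z_t,p)-d(z,p)\|\le\alpha/16$. Validity then gives
\[
\|y'\|\le\|y\|-\alpha n+\tfrac38\alpha n+\tfrac18\alpha n=\|y\|-\tfrac12\alpha n .
\]
If the run does not last through the block, then $\|y'\|\le\sqrt2n$, and the same inequality holds for large $R$.

Now follow $\max\{\|y\|,R+\sqrt2n\}$ from block to block. A bad block raises it by at most $\sqrt2n$. A good block never raises it. A good block that starts above $R'=R+\sqrt2n+\alpha n/2$ lowers it by at least $\alpha n/2$. Hence the blocks that start above $R'$ have upper density at most $(1+2\sqrt2/\alpha)\beta_n$. The same bound holds for the periods with $\|y_t\|>R'+\sqrt2n$. This proves the first part of \eqref{eq:tight}.

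The norm of the ledger grows by at most $\sqrt2$ per period. If $\|y_t\|\ge\zeta t$ infinitely often, then for every $R$ the periods with $\|y_t\|>R$ have upper density at least $\zeta/\sqrt2$. This contradicts the first part, so $\|y_t\|=o(t)$.

Finally, during a run, the conditional expectation of $u_S(\omega_t,\hat a(f_t))$ is at least $r(q_t)-O(\|q_t-p_t\|)$. The function $r$ is continuous, and the empirical distribution of the $q_t$ tends to $C_\mu$. The payoff claim follows from the strong law and \eqref{eq:valid}. \qed

\subsection{Proof of Theorem~\ref{thm:span}}

List the countable family of Lemma~\ref{lem:plan} so that every plan appears infinitely often. Take $q_t$ from (F2), and let $\hat P_t$ be the empirical distribution of $q_1,\dots,q_t$.

In stage $n$, the sender runs the $n$-th plan. The stage ends after the first of its periods, say $t_n$, at which the plan is not $\eta$-valid at $\hat P_{t_n}$ or $\sum_j\|y_{t_n}[j]\|>\eta t_n$. She then uses the strategy in (F3) up to period $(t_n+1)^2$, after which stage $n+1$ begins. A single copy of the strategy in (F3) is run on the concatenation of all these intermissions.

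Consider a period $t$ in stage $n$ or in the intermission that follows it. By the triangle inequality, $S_t$ is at most the sum of three errors. The earlier stages contribute at most $\sqrt2\,t_{n-1}\le\sqrt{2t}$. Stage $n$ contributes at most $\eta t+\sqrt2$. The intermissions contribute $o(t)$ almost surely. This proves (3).

Now let $\mu$ be as in (1), and fix a listed plan that is strictly $\eta$-valid at $C_\mu$. Almost surely $\hat P_t\to C_\mu$, and both sides of each inequality in \eqref{eq:valid} are continuous at $C_\mu$. So this plan is $\eta$-valid at $\hat P_t$ for all large $t$. By Lemma~\ref{lem:stable}, its ledger is $o(t)$. A run of this plan that starts late enough therefore never ends. Hence there are almost surely finitely many stages.

The plan of the last stage is $\eta$-valid at $\hat P_t$ for all large $t$, and thus at $C_\mu$. The conclusions of Lemma~\ref{lem:stable} hold almost surely for all listed plans that are $\eta$-valid at $C_\mu$, so they hold for this one. If the last stage starts at time $\tau$, then $S_t\le\sqrt2\tau+\sqrt{|J|}\,\|y_t\|$ for $t\ge\tau$. This gives (1).

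If $t\epsilon_t\to\infty$, then (1) implies that failures have density zero. The payoff bound in Lemma~\ref{lem:stable} gives (2). Fatou's lemma and Lemma~\ref{lem:upper} then yield $V=\Per(C_\mu)$. \qed

\subsection{Proof of Theorem~\ref{thm:nonspan}}

(1) Choose a unit vector $v\in E_\Omega$ orthogonal to $E$, and let $\xi_t=v\cdot(\delta_{\omega_t}-m)$. Since $p_t-m\in E$, the $\xi_t$ are martingale differences, bounded by $\sqrt2$. Since $v$ is not constant and all states have positive probability, $\PP(\xi_1\ne0)>0$. Let $e(f)=1$ if $v\cdot(m-f)\ge0$ and $e(f)=-1$ otherwise. Then
\[
Y_t:=\sum_fe(f)\,v\cdot x_t[f]=M_t+A_t,\qquad M_t=\sum_{i\le t}e(f_i)\xi_i,\quad A_t=\sum_{i\le t}|v\cdot(m-f_i)| .
\]
Here $M$ is a martingale, $A$ is nondecreasing, and $|Y_t|\le S_t$.

Fix $T\ge4$, and put $R=T^{1/4}+\max_{t\le T}t\epsilon_t=o(\sqrt T)$. Let $\varphi$ be the $C^1$ function that vanishes below $-2R$, equals $(y+2R)^2$ on $[-2R,2R]$, and is affine above $2R$. It is convex and nondecreasing, and $0\le\varphi(y)\le8R(|y|+2R)$. Since $R\ge\sqrt2$,
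\[
\varphi(Y_t)-\varphi(Y_{t-1})\ge\varphi'(Y_{t-1})(M_t-M_{t-1})+\xi_t^2\ind{S_{t-1}\le R}.
\]
Fix $K>0$. Let $\tau$ be the minimum of $T$ and the first time at which $A_t>K\sqrt T$. Then $\EE|Y_\tau|\le(K+\sqrt2)\sqrt T+\sqrt2$, so
\[
\EE\sum_{t\le\tau}\xi_t^2\ind{S_{t-1}\le R}\le\EE\varphi(Y_\tau)=o(T).
\]
If $S_{t-1}\le R$ for some $\tau<t\le T$, then $\max_{t\le T}|M_t|\ge K\sqrt T-R$. By Doob's inequality, this has probability at most $2/K^2+o(1)$. As $K$ is arbitrary and $\xi_t$ takes finitely many values,
\begin{equation}\label{eq:occ}
\EE\,\#\{t\le T:\xi_t\ne0,\ S_{t-1}\le R\}=o(T).
\end{equation}

Fix $n$, and let $T$ be so large that $T^{1/4}\ge\sqrt2n$. If the sender passes in period $t\le T-n$, then $S_{i-1}\le R$ for $t\le i<t+n$. Either one of these $n$ periods is counted in \eqref{eq:occ}, or $\xi_t=\dots=\xi_{t+n-1}=0$. The expected fraction of passing periods is therefore at most $\PP(\xi_1=\dots=\xi_n=0)+o(1)$. By ergodicity, this probability tends to zero as $n\to\infty$.

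(2) If $E=\{0\}$, the constant forecast $m$ attains $\Per(C_\mu)$ when followed, and $\EE S_t\le\sqrt{2t}$. Otherwise, run the plan of Lemma~\ref{lem:plan} forever, with $q_t=p_t$. Since $p_t-f_j\in E$, the component orthogonal to $E$ of the errors made under signal $j$ is a martingale $M_t^j$, with $\EE\|M_t^j\|\le\sqrt{2t}$. We have $S_t\le\sqrt{|J|}\,\|y_t\|+\sum_j\|M_t^j\|$. In both cases, Markov's inequality (with Lemma~\ref{lem:stable} in the second) shows that the expected fraction of failures vanishes. Hence $V\ge\Per(C_\mu)-\eta$ for every $\eta>0$, and Lemma~\ref{lem:upper} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:constant}}

For each $f$, the function $u_S(\cdot,\hat a(f))-\Lambda$ is affine, has bounded slope, and equals $-\gamma(f)$ at $f$. Hence
\begin{equation}\label{eq:identity}
\sum_{t\le T}u_S(\omega_t,\hat a(f_t))=\sum_{t\le T}\Lambda(\omega_t)-\sum_{t\le T}\gamma(f_t)+O(S_T).
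\end{equation}
The average of $\Lambda(\omega_t)$ tends to $\Lambda(m)=\Per(C_\mu)$. We also use
\begin{equation}\label{eq:ar}
p_{t+1}-m=\rho(\omega_t-m),\qquad\text{where }|\rho|=h-\ell<1 .
\end{equation}
We ignore the first period, so that $p_t\in\{\ell,h\}$. Fix $\zeta\in(0,1/6)$.

\medskip
\noindent\textbf{Part I: no strategy loses less.}
By Lemma~\ref{lem:upper}, we may assume that $\kappa>0$. By symmetry, assume that $f_1^\star=\ell$. Put $\lambda=\log B/B$. Terms $o(1)$ refer to $B\to\infty$. They may depend on $\zeta$, but not on the strategy or the path.

Fix $B$, a strategy, and a path on which the finitely many strong laws used below hold. Take any sequence of clean horizons tending to infinity, and a subsequence along which all averages below converge. Write $\av{\cdot}$ for these limiting averages over $t$, and $D$ for the limiting frequency of failures. For each interval $I$ used below, $S_T\le B$ and the strong law give
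\begin{equation}\label{eq:balance}
\av{\ind{f_t\in I}(p_t-f_t)}=0 .
\end{equation}
Taking $I=[0,1]$ gives $\av{f_t}=m$. Taking $I=[0,\ell)$ and $I=(h,1]$ gives $\av{\dist(f_t,[\ell,h])}=0$. By Assumption~\ref{as:binary}, the negative part of $\gamma(f)$ is $O(\dist(f,[\ell,h]))$. So by \eqref{eq:identity}, the limiting average payoff is at most $\Per(C_\mu)-\mathcal L$, where
\[
\mathcal L:=\av{\gamma^+(f_t)}+c_0D .
\]
We bound $\mathcal L$ from below, and we may assume that $\mathcal L\le\kappa\lambda$. In particular, $D=O(\lambda)$.

\emph{Step 1: the frequency of extreme forecasts.} For extreme $f_j^\star$, let
\[
I_j=\{f:|f-f_j^\star|\le B^{-1/2}\},\qquad b_{j,t}=\min\Bigl\{1,\frac1B\sum_{f\in I_j}|x_{t-1}[f]|\Bigr\}.
\]
The function $\gamma$ is piecewise affine, lower semicontinuous, and positive on $(f_1^\star,f_2^\star)$. On that interval it is therefore at least a constant times the distance to the nearer endpoint. Hence the forecasts in $(f_1^\star+B^{-1/2},f_2^\star-B^{-1/2})$ have frequency $O(\lambda\sqrt B)=o(1)$. Forecasts below $I_1$ have frequency zero. Since $\av{f_t}=m$, it follows that
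\begin{equation}\label{eq:mass}
\av{\ind{f_t\in I_1}}\ge\nu_1-o(1).
\end{equation}

\emph{Step 2: a potential for each forecast.} For $f\in I_1$, put
\[
\eta(f)=(f-\ell)^+,\qquad\theta(f)=\frac{2(1+\zeta)}{v_1}\,\eta(f)+\zeta\lambda .
\]
Note that $\theta(f)=o(1)$ uniformly. We drop the argument $f$ when it is clear. Let $\varphi_f(x)=\theta^{-2}e^{\theta(x-B)}$ for $x\le B+1$, and extend it along its tangent above $B+1$. This function is convex and increasing, with slope at most $e^\theta/\theta$.

Suppose that $f$ is announced when its account is $x$. Since $p_t\ge\ell$, the new account stochastically dominates $x+\omega-\ell-\eta$, where $\omega$ is Bernoulli with mean $\ell$. As $\eta\le\theta v_1/(2(1+\zeta))$, for large $B$ we have
\[
\EE e^{\theta(\omega-\ell-\eta)}=1-\theta\eta+\tfrac12\theta^2v_1+O(\theta^3)\ge1+\tfrac15\zeta v_1\theta^2 .
\]
If $x\le B$, the expected change in $\varphi_f$ is thus at least $\frac15\zeta v_1e^{-\theta(B-x)}$. If $x>B$, it is at least $-\eta e^\theta/\theta\ge-1$ by Jensen's inequality, and the current period is a failure.

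Let $\Phi_t=\sum_{f\in I_1}(\varphi_f(x_t[f])-\varphi_f(0))$. For fixed $B$, the $\varphi_f$ have a common Lipschitz constant, because $\theta\ge\zeta\lambda$. So $\Phi$ has bounded increments and is bounded at clean horizons. Writing $X_t=x_{t-1}[f_t]$, the strong law gives
\[
\tfrac15\zeta v_1\av{\ind{f_t\in I_1,\,X_t\le B}\,e^{-\theta(f_t)(B-X_t)}}\le D=O(\lambda).
\]

By Markov's inequality, apart from periods of frequency $O(\lambda B^{1-\zeta})=o(1)$, every period with $f_t\in I_1$ is passed and satisfies $\theta(f_t)(B-X_t)\ge(1-\zeta)\log B$. In such a period, $B-X_t\le(1+b_{1,t})B$. Solving for $\eta(f_t)$ gives
\[
\eta(f_t)\ge\frac{v_1\lambda}{2}\Bigl(\frac1{1+b_{1,t}}-3\zeta\Bigr).
\]
On $I_1$ we have $\gamma^+=s_1\eta$. The same argument applies to $I_2$ if $f_2^\star=h$. Thus, for each extreme $f_j^\star$,
\begin{equation}\label{eq:shade}
\av{\ind{f_t\in I_j}\gamma^+(f_t)}\ge\frac{s_jv_j\lambda}{2}\left(\av{\frac{\ind{f_t\in I_j}}{1+b_{j,t}}}-3\zeta-o(1)\right).
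\end{equation}

\emph{Step 3: sharing the tolerance.} If only $f_1^\star$ is extreme, then $\kappa=\kappa_1/2$. From \eqref{eq:mass}, \eqref{eq:shade} and $b_{1,t}\le1$, we get
\begin{equation}\label{eq:loss}
\mathcal L\ge(\kappa-K\zeta-o(1))\lambda,
\end{equation}
where $K$ depends only on the game.

Suppose that both forecasts are extreme. By Step 1, forecasts outside $I_1\cup I_2$ have frequency $o(1)$. By \eqref{eq:balance}, so do the periods with $f_t\in I_1$ and $p_t=h$, and those with $f_t\in I_2$ and $p_t=\ell$. Up to $o(1)$, we may therefore replace $\ind{f_t\in I_1}$ on the right side of \eqref{eq:shade} by
\[
\ind{p_t=\ell}=\nu_1-\frac{p_t-m}{h-\ell}.
\]
The weight $\psi_t=1/(1+b_{1,t})$ is known before period $t$ and changes by at most $1/B$ per period. By \eqref{eq:ar} and the strong law,
\[
\rho\av{\psi_t(p_t-m)}=\av{\psi_t(p_{t+1}-m)}=\av{\psi_t(p_t-m)}+O(1/B).
\]
So $\av{\psi_t(p_t-m)}=O(1/B)$, and the average on the right side of \eqref{eq:shade} is $\nu_1\av{\psi_t}+o(1)$. Treating $I_2$ in the same way,
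\[
\mathcal L\ge\lambda\left(\av{\frac{\kappa_1}{1+b_{1,t}}+\frac{\kappa_2}{1+b_{2,t}}}-K\zeta-o(1)\right).
\]
In every passing period, $b_{1,t}+b_{2,t}\le1$. Since $D=o(1)$, we again obtain \eqref{eq:loss}.

For large $B$ we have $-c<\Per(C_\mu)-\kappa\lambda$. As in the proof of Lemma~\ref{lem:upper}, the payoff bound therefore extends from clean horizons to all horizons, and then to expectations. Letting $B\to\infty$ and then $\zeta\to0$ gives $\liminf_B(\Per(C_\mu)-V_B)/\lambda\ge\kappa$.

\medskip
\noindent\textbf{Part II: a strategy that attains the bound.}
Fix $b=(b_1,b_2)\ge0$ with $b_1+b_2<1$. Constants may now depend on $b$ and $\zeta$. Let $\theta>0$ be a parameter such that $\theta$ and $1/(\theta B)$ are small. Put $k_j=(1+\zeta)/(1+b_j)$ if $f_j^\star$ is extreme, and $k_j=0$ otherwise. The sender uses only the two forecasts
\[
g_1=f_1^\star+\eta_1,\qquad g_2=f_2^\star-\eta_2,\qquad\text{where }\eta_j=\theta k_jv_j/2 .
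\]
Let $y_t=(x_t[g_1],-x_t[g_2])$, so that $S_t=|y_t|_1$. Announcing $g_j$ adds $\xi_j$ to coordinate $j$, where $\xi_1=\omega-g_1$ and $\xi_2=g_2-\omega$.

\emph{Step 1: a potential centered at $-b$.} For $e\in\{-1,1\}^2$, let $a_e(y)=e\cdot(y+b)/(1+e\cdot b)$. Define
\[
G_0=\max_ea_e,\qquad G=\zeta\log\sum_e\exp(a_e/\zeta),\qquad\Psi(y)=\exp\bigl(\theta B\,G(y/B)\bigr).
\]
We have $G_0\le G\le G_0+2\zeta$ and $G_0(y)\ge|y+b|_1/2$. Also, $G_0(y)>1$ whenever $|y|_1>1$. The function $G$ is convex and has bounded Hessian. Its gradient lies in the compact set $W=\Co\{e/(1+e\cdot b)\}$. Every $w\in W$ satisfies $w_j+w\cdot b\le1$, so
\begin{equation}\label{eq:polar}
w\in W,\ w\ge0\quad\Longrightarrow\quad w_j\le1/(1+b_j).
\end{equation}
If $G(y)\ge6\zeta$, then $G_0(y)\ge4\zeta$, and convexity gives $\nabla G(y)\cdot(y+b)\ge G_0(y)-2\zeta\ge|y+b|_1/4$. Thus
\begin{equation}\label{eq:steep}
G(y)\ge6\zeta\quad\Longrightarrow\quad|\nabla G(y)|_\infty\ge1/4 .
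\end{equation}

\emph{Step 2: the strategy.} Write $w=\nabla G(y/B)$, and write $\EE_p$ for the expectation when $\omega$ has mean $p$. When $y_{t-1}=y$ and $p_t=p$, the sender announces the forecast $g_j$ that attains
\[
\Gamma_p(y)=\min_j\bigl(\theta w_j\EE_p\xi_j+\tfrac12\theta^2w_j^2\,\EE_p\xi_j^2\bigr).
\]
By Taylor's formula, the conditional expectation of $\Psi(y_t)$ is $\Psi(y)\bigl(1+\Gamma_p(y)+O(\theta^3+\theta/B)\bigr)$.

Write $\Gamma_p=\bar\Gamma+(p-m)\Gamma'$, where $\bar\Gamma$ is the mean of $\Gamma_p$ under $C_\mu$ and $\Gamma'=(\Gamma_h-\Gamma_\ell)/(h-\ell)$. The function $\Gamma'$ is $O(\theta)$ and has Lipschitz constant $O(\theta/B)$. To remove the dependence on $p_t$, set
\[
Z_t=\Psi(y_{t-1})\Bigl(1+\Gamma'(y_{t-1})\frac{p_t-m}{1-\rho}\Bigr)\ge\tfrac12\Psi(y_{t-1}).
\]
By \eqref{eq:ar}, the conditional expectation of $Z_{t+1}-Z_t$ is $\Psi(y)\,\Xi$, where
\begin{equation}\label{eq:xi}
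\Xi=\bar\Gamma(y)+O\bigl(\theta|\Gamma'(y)|+\theta^3+\theta/B\bigr).
\end{equation}

\emph{Step 3: the first-order drift.} We have $\Gamma_p=\theta H_p(w)+O(\theta^2)$, where
\[
H_p(w)=\min\{w_1(p-f_1^\star),\,w_2(f_2^\star-p)\}.
\]
Let $\bar H$ be the mean of $H_p$ under $C_\mu$. Let $N$ be the cone of vectors $w$ such that $w_j\ge0$ when $f_j^\star$ is extreme and $w_j=0$ otherwise. Both $H_\ell$ and $H_h$ vanish on $N$, so
\begin{equation}\label{eq:corr}
|\Gamma'|=O\bigl(\theta\,\dist(w,N)+\theta^2\bigr).
\end{equation}

We claim that $\bar H<0$ outside $N$. Let $\pi^\star$ be the static rule that induces the posterior means $f_j^\star$ with probabilities $\nu_j$. Choosing $j$ according to $\pi^\star$ in the definition of $H_p$ gives mean zero. So $\bar H\le0$, with equality only if $\pi^\star$ always chooses a minimizer. There are three cases.
\begin{itemize}
\item If neither forecast is extreme, $\pi^\star$ uses both signals at both conditionals. Then $w_1(p-f_1^\star)=w_2(f_2^\star-p)$ for $p=\ell$ and $p=h$, which forces $w=0$.
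\item If only $f_1^\star$ is extreme, $\pi^\star$ uses both signals at $\ell$, which forces $w_2=0$. It uses signal $2$ at $h$, which then forces $w_1\ge0$. The case in which only $f_2^\star$ is extreme is symmetric.
\item If both are extreme, $\pi^\star$ uses signal $1$ at $\ell$ and signal $2$ at $h$. This forces $w_2\ge0$ and $w_1\ge0$.
\end{itemize}
In each case $w\in N$, which proves the claim.

\emph{Step 4: the second-order drift.} Under $\pi^\star$, given signal $j$, the variable $\xi_j$ has mean $-\eta_j$ and variance $v_j$. Choosing $j$ according to $\pi^\star$ in the definition of $\Gamma_p$ therefore gives
\[
\bar\Gamma\le\theta^2Q(w)+O(\theta^4),\qquad Q(w)=\tfrac12\sum_j\nu_jv_jw_j(w_j-k_j).
\]
By \eqref{eq:polar}, $Q<0$ on $(N\cap W)\setminus\{0\}$. Combining this with \eqref{eq:xi} and \eqref{eq:corr}, we have two bounds:
\[
\Xi\le\theta^2\Bigl(Q(w)+O\bigl(\dist(w,N)+\theta+\tfrac1{\theta B}\bigr)\Bigr),\qquad\Xi\le\theta\bar H(w)+O(\theta^2).
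\]
Consider the compact set $\{w\in W:|w|_\infty\ge1/4\}$. Use the first bound on a small fixed neighborhood of $N$, and the second outside it, where $\bar H$ is bounded away from zero. This gives a constant $c_1>0$ such that $\Xi\le-c_1\theta^2$ on the whole set, once $\theta$ and $1/(\theta B)$ are small. The second bound also shows that $\Xi\le O(\theta^2)$ for every $w\in W$. By \eqref{eq:steep}, for some constant $c_2$,
\[
\EE[Z_{t+1}-Z_t]\le\theta^2\bigl(-c_1\EE\Psi(y_{t-1})+c_2e^{6\zeta\theta B}\bigr).
\]

\emph{Step 5: the payoff.} Sum this inequality over $t$. Since $Z_t\ge0$, the limit superior of the time average of $\EE\Psi(y_t)$ is $O(e^{6\zeta\theta B})$. A failure requires $\Psi\ge e^{\theta B}$. So the expected long-run frequency of failures is $O(e^{-(1-6\zeta)\theta B})$.

The same sum gives $\EE\Psi(y_T)=O(T)$ for fixed $B$ and $\theta$. By Jensen's inequality, $\EE S_T=O(\log T)$. The expected average forecast therefore tends to $m$, and the expected frequency of $g_j$ tends to $\nu_j+O(\theta)$. The cost $\gamma(g_j)$ is $s_j\eta_j$ if $f_j^\star$ is extreme, and zero otherwise. By \eqref{eq:identity},
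\[
\Per(C_\mu)-V_B\le(1+\zeta+O(\theta))\,\theta\sum_j\frac{\kappa_j}{1+b_j}+O\bigl(e^{-(1-6\zeta)\theta B}\bigr).
\]
Take $\theta=\log B/((1-6\zeta)B)$, so that the last term is $O(1/B)$. Letting $B\to\infty$, then $\zeta\to0$, and then optimizing over $b$ gives $\limsup_B(\Per(C_\mu)-V_B)/\lambda\le\kappa$. If neither forecast is extreme, the first term vanishes, and a small constant $\theta$ gives the exponential bound. \qed

\subsection{Proof of Proposition~\ref{prop:markov}}

Use Steps 1 and 2 of the proof of Lemma~\ref{lem:plan}, with $\beta'/\beta$ fixed and $\beta\to0$. The support of $C_\mu$ is finite. The forecasts $f_0,\dots,f_k$ do not depend on $\beta$, and the other forecasts converge. So $\mathcal D$ converges to a linear map that is still onto, and the right inverses can be chosen uniformly bounded. We may therefore take $\alpha$ to be a fixed multiple of $\beta$. Then \eqref{eq:drift} holds and $\int r\,dC_\mu\ge\Per(C_\mu)-O(\beta)$. All constants below are independent of $\beta$.

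Put $R=B/\sqrt{|J|}$, $G(y)=(\|y\|^2+1/16)^{1/2}$ and $\Psi(y)=\exp(\theta R\,G(y/R))$. When the ledger is $y$, the sender uses $\pi_z(\cdot\mid p_t)$ with $z=\nabla G(y/R)$. The conditional expectation of $\Psi(y_t)$ is then
\[
\Psi(y)\bigl(1+\theta\,z\cdot d(z,p_t)+O(\theta^2+\theta/R)\bigr).
\]

If the chain has order $n$, let $U_t=(\omega_{t-n},\dots,\omega_{t-1})$. This is an irreducible finite Markov chain on the words of positive probability, and it determines $p_t$. By \eqref{eq:drift}, the Poisson equation
\[
\chi(z,U_t)-\EE[\chi(z,U_{t+1})\mid U_t]=z\cdot d(z,p_t)+2\alpha\|z\|^2
\]
has a solution $\chi$ that is bounded and Lipschitz in $z$. Let $Z_t=\Psi(y_{t-1})(1+\theta\chi(z_t,U_t))$, where $z_t=\nabla G(y_{t-1}/R)$. The conditional expectation of $Z_{t+1}-Z_t$ is
\[
\Psi(y)\bigl(-2\theta\alpha\|z\|^2+O(\theta^2+\theta/R)\bigr).
\]

Take $\theta$ to be a small fixed multiple of $\alpha$, and suppose that $\theta R\ge1$. If $G(y/R)\ge1/2$, then $\|z\|^2\ge3/4$, and the bracket is at most $-\theta\alpha$. Otherwise the bracket is at most $\theta\alpha$, and $\Psi\le e^{\theta R/2}$. Summing over $t$ shows that the limit superior of the time average of $\EE\Psi(y_t)$ is at most $2e^{\theta R/2}$.

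A failure requires $\|y\|>R$, and hence $\Psi>e^{\theta R}$. So the expected long-run frequency of failures is at most $2e^{-\theta R/2}$. The total loss is thus $O(\beta+e^{-c_3\beta B})$ for some $c_3>0$. Taking $\beta=\log B/(c_3B)$ completes the proof. \qed

\end{document}
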